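# Pareto Optimization Is Optimal, and Greedy Is Not, for Subset Selection with Widely Changing Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subset selection under a cost constraint whose budget changes, and measure an algorithm by its approximation ratio averaged over the budgets on a logarithmic scale. For monotone submodular objectives and linear costs, the best known guarantee for the Pareto optimization algorithm POMC is $1/2$. We prove that the unmodified algorithm reaches an average ratio of $e^{-1/e}-\varepsilon\approx0.692$ on every sufficiently wide range of budgets, with no restriction on the item costs. This exceeds the barrier $1-1/e$ for a single budget. The generalized greedy algorithm, even if restarted for each budget, cannot guarantee $0.674$ under any distribution of budgets. More generally, let the objective have submodularity ratio $\alpha$, and let the marginal cost of each item vary by a factor of at most $1/\gamma$. Then POMC reaches the average ratio $\alpha\gamma\,e^{-\alpha\gamma/e}-\varepsilon$ against the true optimum. For every $\alpha$ and $\gamma$, we show that this constant is best possible with polynomially many evaluations.

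## 1 Introduction

The resources available for a selection task rarely stay fixed. An advertiser may run many campaigns in one social network, each with different funds. The objective and the prices remain the same while the budget moves. What matters is then the quality of the solutions over the whole sequence of budgets.

The static problem is well understood for a monotone submodular objective and linear costs. Greedy selection combined with the enumeration of a few items gives a $(1-1/e)$-approximation [4, 7, 14], and this is best possible [3, 10]. The generalized greedy algorithm (GGA) returns the better of the greedy set and the best single item. Its ratio is about $0.429$ [1]. Zhang and Vorobeychik [18] analyzed GGA for nonlinear costs, comparing it with the optimum for a reduced budget. Qian et al. [11] proved the ratio $\phi=(\alpha/2)(1-e^{-\alpha})$ in this sense for both GGA and POMC, where $\alpha$ is the submodularity ratio.

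Roostapour, Neumann, Neumann and Friedrich [12] studied changing budgets. They showed that one population of POMC holds a $\phi$-approximation for all budgets up to the current one. Later variants obtain the same ratio faster [2, 8], and Wigney and Neumann [16] treat several dynamic problems with uniform costs at once. For submodular objectives and linear costs, Liu and Qian [9] raised the guarantee of POMC to $1/2$, and Vombatkere and Terzi [15] approximate the Pareto front by greedy runs from enumerated seeds. All of these bounds concern the worst budget. The experiments in [12], however, measure the error *averaged* over the budgets, and under this measure POMC eventually outperforms GGA.

The closest theoretical work on such averages is the budget-smoothed analysis of Rubinstein and Zhao [13]. For a cardinality constraint, they proved that greedy is optimal among efficient algorithms for every distribution of budgets. They asked for the ratio under the most favorable distribution, computed $0.6808$ numerically for one distribution, and proved an upper bound of $0.9087$. For knapsack constraints, they reported a constant ratio for plain greedy and could not rule out that it reaches $1-1/e$.

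We determine the best average ratio over wide ranges for general costs, and show that Pareto optimization attains it while greedy does not. Let $\gamma\in(0,1]$ measure how close the cost is to being linear, and put
$$\beta=\alpha\gamma,\qquad \rho=\beta e^{-\beta/e}.$$

- POMC reaches the average ratio $(1-\varepsilon-O(1/\ln(B/A)))\rho$ on the range $[A,B]$ (Theorem 4). The comparison is with the optimum for the full budget. A deterministic polynomial-time algorithm with the same guarantee follows (Corollary 11).
- On suitable instances, no algorithm with polynomially many evaluations reaches $\rho+\varepsilon$ at even one budget of the range (Theorem 12).
- For $\beta=1$, where $\rho>0.692$, GGA cannot guarantee $0.674$ under any distribution of budgets. Plain greedy cannot guarantee $0.63<1-1/e$ (Theorem 3).

For unit costs, the first two statements also identify the constant asked for in [13]. That case is the easy one, because the greedy value is then concave in the budget. The difficulty lies in items whose cost is comparable to the budget. They make the value curve jump, and they cause the failure of GGA. The usual remedy is to fix these items in advance. It is unavailable to POMC, which discards a solution as soon as an unrelated one dominates it. We instead split the value curve of the population into a concave part and a remainder, and show that the losses caused by the remainder telescope across budgets.

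Section 2 defines the problem. Section 3 describes the algorithms, and then presents the bound for greedy, the analysis of POMC and the matching hardness result. Section 4 discusses what remains open.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ items. For a set function $h$ we write $h(Z\mid X)=h(X\cup Z)-h(X)$. The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone with $f(\emptyset)=0$. It is *$\alpha$-submodular*, $0<\alpha\le1$, if $f(v\mid X)\ge\alpha f(v\mid X')$ whenever $X\subseteq X'$ and $v\notin X'$. Adding the items of a set $Z$ one at a time gives, for $X\subseteq X'$,
$$f(Z\mid X')\le\frac{f(Z\mid X)}{\alpha}\qquad\text{and}\qquad f(Z\mid X')\le\frac1\alpha\sum_{v\in Z}f(v\mid X).\tag{1}$$

The cost $c$ satisfies $c(\emptyset)=0$. We call it *$\gamma$-linear*, $0<\gamma\le 1$, if there are weights $w_v>0$ such that $\gamma w_v\le c(v\mid X)\le w_v$ for all $X$ and $v\notin X$. With $w(Z)=\sum_{v\in Z}w_v$, this gives
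$$c(X)+\gamma w(Z\setminus X)\le c(X\cup Z)\le c(X)+w(Z),\qquad w(Z)\le c(Z)/\gamma.\tag{2}$$
Linear costs have $\gamma=1$. A cost with positive singleton values, submodularity ratio $\alpha_c>0$ and total curvature $\kappa_c<1$, as defined in [12], has $\gamma=\alpha_c^2(1-\kappa_c)$ with $w_v=c(\{v\})/\alpha_c$. We assume that $f$ and $c$ can be evaluated exactly, and treat $\alpha$ and $\gamma$ as constants.

**Definition 1 (The Static Problem).** For a budget $b$, find a set of cost at most $b$ whose value is close to $\mathrm{OPT}(b)=\max\{f(X):c(X)\le b\}$.

**Definition 2 (The Dynamic Problem).** The budget moves within a range $[A,B]$, where $\mathrm{OPT}(A)>0$. An algorithm that supplies a feasible set of value $F(b)$ for budget $b$ has the *average ratio*
$$\exp\left(\frac1{\ln(B/A)}\int_A^B\ln\frac{F(b)}{\mathrm{OPT}(b)}\,\frac{db}b\right).$$

This geometric mean gives equal weight to all scales of the budget. It is at most the corresponding arithmetic mean. Our negative results bound the arithmetic mean, so all conclusions hold for both.

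## 3 Theoretical Analysis

We first show that greedy falls short of $\rho$. We then prove that POMC attains $\rho$ and that this cannot be improved.

### 3.1 Algorithms

We allow GGA to start from scratch for every budget.

**Algorithm 1: GGA with budget $b$**

1. Set $X\leftarrow\emptyset$ and mark all items as unexamined.
2. While an unexamined item exists, examine one that maximizes the density $f(v\mid X)/c(v\mid X)$, and add it to $X$ if the cost stays at most $b$.
3. Return the better of $X$ and the best single item of cost at most $b$.

*Plain greedy* returns $X$ after step 2.

POMC [11, 12] maintains a population $P$. A set $X$ weakly dominates $Z$ if $f(X)\ge f(Z)$ and $c(X)\le c(Z)$. It strictly dominates $Z$ if, in addition, one of the two inequalities is strict.

**Algorithm 2: POMC**

Start with $P=\{\emptyset\}$ and repeat:

1. Choose $X\in P$ uniformly at random. Create $Z$ by flipping the membership of each item independently with probability $1/n$.
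2. Discard $Z$ if its cost exceeds the current budget by more than $1$, or if a member of $P$ strictly dominates it.
3. Otherwise, remove the members that $Z$ weakly dominates and insert $Z$.

As in [12], a change of the budget removes nothing from $P$, and $P_{\max}$ is an upper bound on the population size. The answer for budget $b$ has value
$$F_P(b)=\max\{f(X):X\in P,\ c(X)\le b\}.$$
The empty set never leaves $P$, and $F_P(b)$ never decreases during the run. Once an offspring $Z$ within the current budget has been created, $F_P(c(Z))\ge f(Z)$ holds forever.

### 3.2 Generalized Greedy Algorithm

In the following instances, greedy follows a chain of geometrically growing items. Whenever it stops, the items that still fit add nothing.

**Theorem 3.** *For every probability distribution of budgets on a range $[A,B]$ with $A>0$, there is a weighted maximum coverage instance with linear costs on which the expected approximation ratio of GGA is less than $0.674$. There is also one on which that of plain greedy is less than $0.63$.*

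*Proof.* Rescale so that $A\ge1000$. Take $(d,K)=(4,1.42)$ for GGA and $(d,K)=(1,1.36)$ for plain greedy. Put
$$q=1+0.38/d,\qquad r=q^{3/2},\qquad \lambda=\frac{q-1}{r-1}<1.$$
In both cases $K^3<27\lambda^2/4<3$. The first two quantities are approximately $2.8633$ and $2.8645$ for $d=4$, and $2.5155$ and $2.5264$ for $d=1$.

The items cover intervals on $d$ copies of the half-line, and $f$ is the total covered length divided by $d$.

- Item $D_0$ covers $[0,1]$ on every copy and costs $1$.
- For $1\le j\le\lceil\log_r B\rceil+2$, item $D_j$ covers $[q^{j-1},q^j]$ on every copy and costs $r^j-r^{j-1}$.
- For each integer $3\le i\le rB$ and each copy $a$, item $E_{i,a}$ covers $[0,Ki^{2/3}]$ on copy $a$ and costs $i/d$.

Cutting at the endpoints gives a finite weighted coverage instance.

Initially, $D_0$ is the only item with density at least $1$. The set $\{D_0,\dots,D_j\}$ has cost $r^j$ and value $q^j$. Given this set, $D_{j+1}$ has density $\lambda q^{-j/2}$, and the later items $D_{j'}$ have smaller density. The inequality of arithmetic and geometric means gives
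$$q^j+\lambda q^{-j/2}i\ \ge\ 3(\lambda i/2)^{2/3}\ >\ Ki^{2/3},$$
so every $E_{i,a}$ has smaller density as well.

Hence, for a budget $b\in[A,rB]$ with $r^j\le b<r^{j+1}$, greedy first takes $D_0,\dots,D_j$. The remaining budget is less than $r^j(r-1)$, so no later $D_{j'}$ fits. If $E_{i,a}$ fits, then $i<dr^j(r-1)$ and
$$Ki^{2/3}<3\,(d(q-1)/2)^{2/3}q^j=3\cdot0.19^{2/3}q^j<q^j.$$
Such an item adds nothing, so the greedy value is $q^j$. For $d=4$, every item other than $D_0$ has value at most $0.9x^{2/3}$, where $x$ is its cost. Since $0.9b^{2/3}<0.9q^{j+1}<q^j$, step 3 does not help.

The $d$ items $E_{\lfloor b\rfloor,a}$ show that $\mathrm{OPT}(b)\ge0.999Kb^{2/3}$. The ratio is therefore at most $q^{-z}/(0.999K)$, where $z$ is the fractional part of $\log_r b$.

Now divide all costs by $r^u$, with $u$ uniform in $[0,1]$. This is equivalent to multiplying the budget by $r^u$, which makes $z$ uniform for every fixed budget. The expected ratio is at most
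$$\frac{1-1/q}{0.999K\ln q}.$$
This is less than $0.6739$ for $d=4$ and less than $0.6293$ for $d=1$. Some fixed $u$ gives at most this expectation. ∎

### 3.3 Pareto Optimization

The next theorem is our main result. POMC does not need to know $\alpha$, $\gamma$, $\varepsilon$ or the lower end of the range.

**Theorem 4.** *There is a constant $C=C(\alpha,\gamma)$, with $C(1,1)<5$, such that the following holds for every $\varepsilon\in(0,1/10]$. Let $f$ be $\alpha$-submodular and let $c$ be $\gamma$-linear. After an expected number of $P_{\max}\cdot n^{O(1/\varepsilon^4)}$ iterations in which the current budget is at least $B$, the population of POMC permanently satisfies*
$$\int_A^{A'}\ln\frac{\mathrm{OPT}(b)}{F_P(b)}\,\frac{db}b\ \le\ \Big(\ln\frac1\rho+\varepsilon\Big)\ln\frac{A'}A+C\tag{3}$$
*for all $A<A'\le B$ with $\mathrm{OPT}(A)>0$. In particular, its average ratio on $[A,B]$ is at least $\big(1-\varepsilon-C/\ln(B/A)\big)\rho$.*

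We use the following constants, which depend only on $\alpha$ and $\gamma$:
$$D=\frac5{\alpha\gamma^2},\qquad \omega=\frac\beta e-\ln\Big(1+\frac\beta e\Big)>0,\qquad C_0=\frac12+\ln\frac2\gamma\cdot\ln\big(5D(1+D)\big),$$
$$\Lambda=1+\ln\frac2\gamma+\frac{C_0}\omega,\qquad C=C_0+1.$$
The accuracy enters through
$$\delta=\frac\varepsilon{10},\qquad M=\Big\lceil\frac1{\alpha\delta}\Big\rceil,\qquad N=\Big\lceil\frac{8e^\Lambda}{\gamma^2\delta^3}\Big\rceil,\qquad k=MN=O(\varepsilon^{-4}),\qquad \xi=n^{-k-2}.$$

The only property of the population that we need is approximate closure under adding $k$ items.

**Definition 5.** A population $P\ni\emptyset$ is *stable for $B$* if both of the following hold.

- (S1) $F_P(c(Y))\ge f(Y)$ whenever $|Y|\le k$ and $c(Y)\le B$.
- (S2) $(1+\xi)F_P\big((1+\xi)c(Z)\big)\ge f(Z)$ whenever $Z=X\cup Y$ with $X\in P$, $|Y|\le k$ and $c(Z)\le B$.

By (1), condition (S1) implies the crude bound
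$$\mathrm{OPT}(b)\le(n/\alpha)F_P(b)\qquad(b\le B).\tag{4}$$

**Lemma 6.** *POMC reaches a population that is stable for $B$ after an expected number of $P_{\max}\cdot n^{O(k)}$ iterations in which the current budget is at least $B$.*

*Proof.* An iteration selects a prescribed member and adds a prescribed nonempty set of at most $k$ new items with probability at least $1/(en^kP_{\max})$. There are at most $n^k$ nonempty sets of at most $k$ items. Creating the feasible ones from $\emptyset$ establishes (S1) permanently, in expected time at most $en^{2k}P_{\max}$.

A nonempty set whose heaviest item is $v$ has its cost in $[\gamma w_v,nw_v]$. The costs of all nonempty sets therefore meet only $O(n\xi^{-1}\log n)$ of the intervals $((1+\xi)^{i-1},(1+\xi)^i]$, $i\in\mathbb Z$. For each of these, let $x_i=\min\{(1+\xi)^i,B\}$.

Suppose that $Z$ violates (S2) and that its cost lies in the $i$th interval. Then $c(Z)\le x_i\le(1+\xi)c(Z)$, so creating $Z$ multiplies $F_P(x_i)$ by more than $1+\xi$. By (4), this can happen only $O(\xi^{-1}\log n)$ times for each $i$. Thus there are $n^{O(k)}$ such improvements in total. As long as $P$ is not stable, each iteration makes one with probability at least $1/(en^kP_{\max})$. ∎

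Since $F_P$ never decreases, it remains to prove (3) for a fixed stable population. Write $F=F_P$. Stability for $B$ implies stability for every $A'\le B$, so we take $A'=B$. If $n\le k$, then $F=\mathrm{OPT}$ on $[0,B]$ by (S1). We therefore assume $n>k$, which gives
$$n\xi\le1/k\le\alpha\gamma^2\delta^4/8.\tag{5}$$

We first separate a few heavy items of an optimal set from the rest. This is the idea behind partial enumeration [7, 14], but here it occurs only in the analysis.

**Lemma 7.** *For every budget $b$ there are disjoint sets $Y,S$ with $|Y|\le k$ and $f(Y\cup S)\ge(1-\delta)\mathrm{OPT}(b)$ such that $\sigma=b-c(Y)\ge0$ satisfies*
$$w(Y)+w(S)\le b/\gamma,\qquad w(S)\le\sigma/\gamma,\qquad w_v\le\sigma/(\gamma N)\quad(v\in S).$$

*Proof.* Let $O$ be optimal for $b$. If $|O|\le k$, take $Y=O$ and $S=\emptyset$. Otherwise, sort $O$ by nonincreasing weight and divide its first $k$ items into consecutive blocks $Z_1,\dots,Z_M$ of size $N$. By (1),
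$$\sum_i f(Z_i\mid O\setminus Z_i)\le\frac1\alpha\sum_i f(Z_i\mid Z_1\cup\dots\cup Z_{i-1})\le\frac{f(O)}\alpha.$$
So deleting some block $Z_i$ loses at most $\delta f(O)$. Let $Y$ consist of the items before this block and $S$ of those after it. By (2), $w(O)\le b/\gamma$ and $\sigma\ge c(O)-c(Y)\ge\gamma(w(Z_i)+w(S))$. Finally, $w(Z_i)\ge Nw_v$ for $v\in S$. ∎

**The concave part of the value curve.** We cut $[A,B]$ into consecutive *segments*. To define one segment, rescale costs, weights and budgets so that it starts at $1$.

The *cells* are $[0,\delta]$ and the intervals $[\delta(1+\delta)^{j-1},\delta(1+\delta)^j]$ for $j\ge1$. The slope of a cell $[l,r]$ is $(F(r)-F(l))/(r-l)$. Define
$$m(t)=\text{the least slope of a cell }[l,r]\text{ with }l\le t,\qquad G(t)=\int_0^tm(x)\,dx.$$
The function $m$ is a nonnegative, nonincreasing, right-continuous step function. Hence $G$ is concave and $tm(t)\le G(t)$. Across each whole cell, $F$ grows at least as much as $G$. Allowing for partial cells at the ends, we obtain for $\delta\le x\le x'$
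$$F(x')-F(x)\ge G(x')-G(x)-2\delta x'm(x),\qquad F(x)\ge\frac{G(x)}{1+\delta}.\tag{6}$$
Also, $F(\delta)=G(\delta)$.

The segment ends at the smallest $R\in[e^\Lambda,B]$ with $m(R)=m(Re^{-\Lambda})$, and in this case we call it *complete*. If there is no such point, it ends at $R=B$. The next segment starts at $R$, with its own scaling, cells and function $G$. Only the last segment can be incomplete.

This stopping rule ensures the following:
$$\text{for }t<R,\text{ the minimum defining }m(t)\text{ is attained by a cell of length at least }\delta^2e^{-\Lambda}t.\tag{7}$$
For $t<e^\Lambda$, this holds because every cell has length at least $\delta^2$. For $e^\Lambda\le t<R$, we have $m(t)<m(te^{-\Lambda})$, so a minimizing cell starts after $te^{-\Lambda}$.

Fix $b\in[1,R]$, put $U=\mathrm{OPT}(b)$, and take $Y,S,\sigma$ from Lemma 7. We add all of $Y$ to an intermediate solution and bound the contribution of $S$ by a slope. For a single heavy item and the greedy chain, this device is due to Yaroslavtsev, Zhou and Avdiukhin [17].

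**Lemma 8.** *For every $t\in[\gamma\sigma/4,\,b/e]$ there is an $X\in P$ with*
$$(1-3\delta)U\le f(X\cup Y)+\frac{w(S)}\alpha\,m(t).$$
*It satisfies $c(X)\le(1+\delta)t$ if $t\ge\delta$, and $c(X)\le\delta$ otherwise.*

*Proof.* Let $[l,r]$ be the cell given by (7), and let $h=r-l$. We have $r\le(1+\delta)t$ if $t\ge\delta$, and $r=\delta$ otherwise. In both cases $r\le b$ and $r\le2h/\delta$. For $v\in S$,
$$w_v\le\frac{\sigma}{\gamma N}\le\frac{4t}{\gamma^2N}\le\frac{\delta h}2.$$
By (5), the number $a_v=w_v+\xi r$ is then at most $\delta h$.

For $x\in[l,r-\delta h]$, let $X_x\in P$ attain $F(x)$. Condition (S2) for $X_x\cup\{v\}$, together with $F(r)\le U$, gives
$$f(v\mid X_x)\le F(x+a_v)-F(x)+\xi U.$$
Since $F$ is nondecreasing,
$$\int_l^{r-\delta h}\big(F(x+a_v)-F(x)\big)\,dx\le a_v\big(F(r)-F(l)\big).$$
Sum over $v\in S$ and average over $x$. Some $X=X_x$ then satisfies
$$\sum_{v\in S}f(v\mid X)\le\frac{w(S)m(t)}{1-\delta}+\frac{4n\xi}\delta U\le\frac{w(S)m(t)}{1-\delta}+\alpha\delta U.$$
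By Lemma 7 and (1), $(1-\delta)U\le f(X\cup Y)+\alpha^{-1}\sum_{v\in S}f(v\mid X)$. Combining the two inequalities proves the lemma. ∎

Call $b$ *exceptional* if $(1-2\xi)b<c(Y')\le b$ for some set $Y'$ of at most $k$ items. Under $db/b$, all exceptional budgets together have measure at most $3\xi n^k=3/n^2$. Put $\tau=1/e+1/\gamma+\delta$, so that $1<\tau\le2/\gamma$.

We now derive two bounds on the optimum. The first is sharp, but involves the remainder $F-G$ at the larger budget $\tau b$. The second takes over when that remainder is large.

**Lemma 9.** *Let $W=G(b/e)+(1+4\delta)(b/\beta)\,m(b/e)$.*

*(a) If $\tau b\le R$, then $G(\tau b)\le W$ and $(1-4\delta)U\le W+F(\tau b)-G(\tau b)$.*

*(b) If $b$ is not exceptional, then $(1-4\delta)U\le F(b)+DG(b)$.*

*Proof.* (a) Let $t=b/e$. Concavity gives $G(\tau b)\le G(t)+(1/\gamma+\delta)b\,m(t)\le W$.

Take $X$ from Lemma 8, and put $z=t+w(Y)+\delta b\le\tau b$. By (2) and (5), $(1+\xi)c(X\cup Y)\le z$. Hence (S2) gives $f(X\cup Y)\le(1+\xi)F(z)$, and therefore
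$$(1-4\delta)U\le F(z)+w(S)m(t)/\alpha.$$
By (6) and concavity,
$$F(z)\le F(\tau b)-G(\tau b)+G(t)+\big(w(Y)+\delta b+2\delta\tau b\big)m(t).$$
The claim follows from $w(Y)+w(S)/\alpha\le b/\beta$ and $1+2\tau\le4/\beta$.

(b) Take $X$ from Lemma 8 with $t=\gamma\sigma/4$. Since $w(S)\le4t/\gamma^2$,
$$w(S)m(t)\le4G(t)/\gamma^2\le4G(b)/\gamma^2.$$
If $t\ge\delta$, then
$$c(X\cup Y)\le c(Y)+c(X)/\gamma\le b-\sigma/2\le(1-\xi)b,$$
where the last step uses that $b$ is not exceptional. So (S2) gives $f(X\cup Y)\le(1+\xi)F(b)$.

If $t<\delta$, then $f(X)\le F(\delta)=G(\delta)\le G(b)$. Now (1) and (S1) give $f(X\cup Y)\le f(Y)+f(X)/\alpha\le F(b)+G(b)/\alpha$. In both cases, Lemma 8 yields the claim. ∎

*Proof of Theorem 4.* Let $L=\ln(1/\rho)$ and $J_0=\ln(5D)$. For budgets that are not exceptional, define the loss $\ell(b)=\ln(\mathrm{OPT}(b)/F(b))$. For exceptional budgets, put $\ell(b)=-J_0$, so that they satisfy (8) and (9) below trivially. By (4) and $n>k$, this replacement lowers the integral in (3) by at most $3(\ln(n/\alpha)+J_0)/n^2\le1$.

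Consider a segment $[1,R]$ and let $T=\ln R$. We show that $\int_1^R\ell(b)\,db/b\le(L+10\delta)T+C_0$, and that $C_0$ can be omitted if the segment is complete. Summing over the segments then proves (3).

If $G$ is identically zero, Lemma 9(b) gives $\ell\le10\delta$ and we are done. Otherwise, $G$ is positive on $(0,\infty)$.

*Step 1: the remainder telescopes.* Define
$$J(b)=\ln\max\Big\{1,\frac{F(b)}{G(b)}\Big\},\qquad \bar J(b)=\min\{J(b),J_0\},$$
$$a(b)=\max\Big\{\frac15,\ \ln\frac{G(b/e)+(b/\beta)m(b/e)}{G(b)}\Big\}.$$
By (6), $F(b)\ge G(b)e^{J(b)}/(1+\delta)$. Lemma 9(b) thus gives
$$\ell(b)\le\ln\big(1+De^{-J(b)}\big)+10\delta\qquad(1\le b\le R).\tag{8}$$
We claim that
$$\ell(b)\le a(b)+\bar J(\tau b)-\bar J(b)+10\delta\qquad(1\le b\le R/\tau).\tag{9}$$

Suppose first that $J(\tau b)\le J_0$. The two parts of Lemma 9(a) give
$$(1-4\delta)U\le W+G(\tau b)\big(e^{J(\tau b)}-1\big)\le We^{J(\tau b)}.$$
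Divide by $F(b)$ and take logarithms. Since $\delta\le1/100$, the factors $1/(1-4\delta)$, $1+4\delta$ and $1+\delta$ contribute at most $10\delta$. As $\bar J(b)\le J(b)$, we obtain (9).

Suppose now that $J(\tau b)>J_0$. Then $\bar J(\tau b)=J_0$, and (9) follows from (8) because
$$\ln\big(1+De^{-J(b)}\big)\le\ln\Big(1+\tfrac15e^{J_0-\bar J(b)}\Big)\le\tfrac15+J_0-\bar J(b).$$

Since $0\le\bar J\le J_0$, the integral of $\bar J(\tau b)-\bar J(b)$ against $db/b$ over $[1,R/\tau]$ is at most $J_0\ln\tau$. On the rest of the segment, we use (8) with $J\ge0$. Writing $T'=\max\{0,T-\ln\tau\}$, we get
$$\int_1^R\ell(b)\frac{db}b\le\int_0^{T'}a(e^u)\,du+10\delta T+C_0-\frac12.\tag{10}$$

*Step 2: the concave part.* Let $g(u)=\ln G(e^u)$. Its right derivative $g'(u)=e^um(e^u)/G(e^u)$ lies in $[0,1]$. We show that
$$a(e^u)\le L+g'(u-1)+g(u-1)-g(u).\tag{11}$$
Put $\eta=g'(u-1)$. The inequality $\ln x\le x-1$, applied to $x=\eta+1/s$, gives
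$$\ln(1+s\eta)\le\eta+\ln s+1/s-1\qquad(s>0).$$
The second term in the definition of $a(e^u)$ equals $\ln(1+(e/\beta)\eta)+g(u-1)-g(u)$. Taking $s=e/\beta$ bounds it as in (11), because $L=\ln(1/\beta)+\beta/e$.

For the first term, concavity and $s=e-1$ give
$$g(u)-g(u-1)\le\ln(1+(e-1)\eta)\le\eta+0.124.$$
Since $L\ge1/e$, the right side of (11) is at least $1/e-0.124>1/5$. This proves (11).

Integrating (11), we obtain for every $x\ge0$
$$\int_0^xa(e^u)\,du\le Lx+\int_{-1}^0\big(g(u)-g(-1)\big)du-\int_{x-1}^x\big(g(u)-g(x-1)\big)du\le Lx+\frac12.\tag{12}$$
Together with (10), this is the required bound for an incomplete segment.

*Step 3: complete segments.* In a complete segment, $m$ is constant on $[Re^{-\Lambda},R]$. Let $b=e^u$ with $T-\Lambda+1\le u\le T'$, and let $t=b/e$. Then $G(b)=G(t)+(b-t)m(t)$. Since $G(t)\ge tm(t)$,
$$G(t)+(b/\beta)m(t)\le(1/\beta+1/e)\,G(b).$$
As $\ln(1/\beta+1/e)>1/5$, it follows that $a(b)\le\ln(1/\beta+1/e)=L-\omega$.

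Use this bound on $[T-\Lambda+1,T']$ and (12) on $[0,T-\Lambda+1]$. The saving in (10) is $\omega(\Lambda-1-\ln\tau)\ge C_0$, which removes the additive constant. ∎

The analysis extends to budgets that are not uniform on the logarithmic scale.

**Corollary 10.** *Let $b$ be a random budget in $[A,B]$ such that $\ln b$ has a unimodal density bounded by $H$. The population of Theorem 4 satisfies*
$$\mathbb E\big[F_P(b)/\mathrm{OPT}(b)\big]\ge(1-\varepsilon-CH)\rho.$$

*Proof.* The superlevel sets of the density are intervals. Apply (3) to each of them and integrate over the levels in $(0,H)$. This gives $\mathbb E[\ln(\mathrm{OPT}(b)/F_P(b))]\le\ln(1/\rho)+\varepsilon+CH$. Jensen's inequality completes the proof. ∎

The factor $P_{\max}$, which also appears in [11, 12], may be exponential. It is not needed to obtain the ratio.

**Corollary 11.** *A population satisfying (3) can be computed deterministically with $n^{O(1/\varepsilon^4)}$ evaluations and arithmetic operations.*

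*Proof.* Start with all sets that have at most $k$ items and cost at most $B$. While some set $Z$ violates (S2), insert it. The proof of Lemma 6 bounds the number of insertions by $n^{O(k)}$, and each search for a violation takes $n^{O(k)}$ steps. The final population is stable for $B$. ∎

### 3.4 Limits for All Algorithms

We now construct one instance that is hard at every budget of a given range. Following Rubinstein and Zhao [13], it is a weighted sum of hard instances on disjoint blocks. Each block hides a good set in the manner of Nemhauser and Wolsey [10] and Harshaw et al. [5]. The cost function is of the type used by Iyer and Bilmes [6]. We count every output of an algorithm as an evaluated set.

**Theorem 12.** *Fix $\alpha,\gamma\in(0,1]$, $\varepsilon>0$ and a range $[A,B]$ with $A>0$. For infinitely many $n$, there is a random instance with an $\alpha$-submodular objective and a $\gamma$-linear cost that has the following property. If a randomized algorithm evaluates at most $2^{n^{1/5}}$ sets, then with probability $1-o(1)$ every evaluated set $X$ satisfies*
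$$f(X)\le(\rho+\varepsilon)\,\mathrm{OPT}(b)\qquad\text{for all }b\in[A,B]\text{ with }c(X)\le b.$$

*Proof.* Choose a constant $x_0>2$ with $\rho x_0/(x_0-2)\le\rho+\varepsilon/2$, and let $h=\lceil x_0B/A\rceil$. For an integer $p\to\infty$, take $h$ disjoint blocks $V_j$ of size $p^4$. Each contains an independent, uniformly random set $O_j$ of size $p$. Put $r=\lceil p/\ln p\rceil$ and $q=1-\alpha/p$.

For $X\subseteq V_j$, let $z=\max\{0,|X\cap O_j|-r\}$ and $u=|X|-z$, and define
$$f_j(X)=\min\big\{1-(1-z/p)q^u,\ 1-q^{p^2}\big\},\qquad c_j(X)=\gamma|X|+(1-\gamma)\min\{u,p^2\}.$$
With $\theta=1-\beta/e$ and $a_j=j^\theta-(j-1)^\theta$, the instance is
$$f(X)=\sum_ja_jf_j(X\cap V_j),\qquad c(X)=\sum_jc_j(X\cap V_j).$$
After rescaling, the budgets of the range are $b=x\gamma p$ with $x_0\le x\le x_0B/A$.

*The instance is admissible.* Adding an item increases exactly one of $u$ and $z$ by one, so all marginal costs lie in $\{\gamma,1\}$.

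Consider $\tilde f=1-(1-z/p)q^u$. An item outside $O_j$ has gain $(\alpha/p)(1-z/p)q^u$, which does not increase as $X$ grows. An item of $O_j$ has gain $\alpha q^u/p$ if $|X\cap O_j|<r$, and gain $q^u/p$ otherwise. Hence $\tilde f$ is monotone and $\alpha$-submodular. Truncation replaces each gain by its minimum with the remaining distance to the cap, and this distance does not increase as $X$ grows. So $f_j$ is monotone and $\alpha$-submodular, and so is $f$.

*The optimum is large.* We have $f_j(O_j)=1-o(1)$ and $c_j(O_j)=(\gamma+o(1))p$. The union of the first $\lfloor x\rfloor-1$ hidden sets shows that
$$\mathrm{OPT}(x\gamma p)\ge(1-o(1))(x-2)^\theta.\tag{13}$$

*The hidden sets are not found.* Define reference functions by setting $z=0$ in the formulas above. They do not depend on the sets $O_j$. For a fixed set $X$, block $j$ gives the reference values whenever $|X\cap V_j|\ge p^2+p$. Otherwise, it does so unless $|X\cap O_j|>r$. This has probability at most $(2p^2\cdot p/p^4)^{r+1}=e^{-\Omega(p)}$.

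Fix the random bits of the algorithm and run it on the reference functions. Since $n^{1/5}=o(p)$, a union bound shows that, with probability $1-o(1)$, the true instance gives the same values in every block for all queries of this run. In that event the two runs coincide, and every evaluated set satisfies $f_j\le1-q^{c_j}$ in every block. For such a set of cost at most $x\gamma p$, put $y_j=c_j(X\cap V_j)\ln(1/q)$. Then
$$f(X)\le\sum_ja_j(1-e^{-y_j}),\qquad y:=\sum_jy_j\le(1+o(1))\beta x.$$

*The evaluated sets are poor.* We may assume $y>0$. Let $\psi(s)=\theta s^{\theta-1}$, so that $a_j=\int_{j-1}^j\psi(s)\,ds$. Put $s_0=y/(1-\theta)$ and $\lambda=\psi(s_0)$.

The maximum of $\psi(s)(1-e^{-v})-\lambda v$ over $v\ge0$ is $\psi(s)-\lambda-\lambda\ln(\psi(s)/\lambda)$ for $s\le s_0$, and $0$ for $s>s_0$. Integrating with $v=y_{\lceil s\rceil}$ gives
$$f(X)\le\lambda y+\int_0^{s_0}\Big(\psi(s)-\lambda-\lambda\ln\frac{\psi(s)}\lambda\Big)ds=\theta(1-\theta)s_0^\theta+(1-\theta)^2s_0^\theta=(1-\theta)^{1-\theta}y^\theta.$$
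Finally, $(1-\theta)^{1-\theta}\beta^\theta=\beta e^{-\beta/e}=\rho$. Thus $f(X)\le(1+o(1))\rho x^\theta$, and the theorem follows from (13) and the choice of $x_0$. ∎

## 4 Conclusions

When the budget varies over a wide range, the best average ratio for subset selection with an $\alpha$-submodular objective and a $\gamma$-linear cost is $\alpha\gamma e^{-\alpha\gamma/e}$. POMC attains it through mutation and dominance alone, regardless of how large the items are. The generalized greedy algorithm does not, even for coverage with linear costs. The optimality of greedy for random budgets [13] thus fails once items have different costs, and the advantage of POMC observed in [12] has a worst-case counterpart.

The results are asymptotic. Theorem 4 gives no useful bound on ranges as narrow as those in the experiments of [12]. Its proof also relies on mutations that add $O(\varepsilon^{-4})$ items at once, with a very large hidden constant. It remains open whether single-item additions suffice, and what the exact ratio is for general costs on a fixed range.

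## References

[1] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.

[2] C. Bian, C. Qian, F. Neumann, and Y. Yu. Fast Pareto optimization for subset selection with dynamic cost constraints. In *IJCAI*, 2021.

[3] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[4] M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. arXiv:2007.04937, 2020.

[5] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

[6] R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In *NIPS*, pages 2436–2444, 2013.

[7] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

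[8] D.-X. Liu and C. Qian. Biased Pareto optimization for subset selection with dynamic cost constraints. arXiv:2406.12383, 2024.

[9] D.-X. Liu and C. Qian. Improved theoretically-grounded evolutionary algorithms for subset selection with a linear cost constraint. In *ICML*, PMLR 267:39275–39294, 2025.

[10] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

[11] C. Qian, J.-C. Shi, Y. Yu, and K. Tang. On subset selection with general cost constraints. In *IJCAI*, pages 2613–2619, 2017.

[12] V. Roostapour, A. Neumann, F. Neumann, and T. Friedrich. Pareto optimization for subset selection with dynamic cost constraints. arXiv:1811.07806. Preliminary version in *AAAI*, pages 2354–2361, 2019.

[13] A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. arXiv:2102.05782, 2021.

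[14] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43, 2004.

[15] K. Vombatkere and E. Terzi. Approximate Pareto frontiers for submodular utility and cost tradeoffs. arXiv:2602.15964, 2026.

[16] L. Wigney and F. Neumann. Multitask Pareto optimization for monotone submodular problems with dynamic constraints. arXiv:2608.10425, 2026.

[17] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020.

[18] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, pages 819–826, 2016.
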